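# Short Proofs for Learning POMDPs with Multiple Observations in Hindsight

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper revisits the learning of Partially Observable Markov Decision Processes (POMDPs) when extra observations of the visited latent states arrive after each episode. Guo et al. showed that two classes are then learnable with polynomially many samples: multi-observation revealing POMDPs and distinguishable POMDPs. We give a short, self-contained proof, with the same rate for the first class and a better reduction for the second. It needs no observable operators, eluder argument or distribution testing. We also show that the sharper rate stated for their second algorithm, OST, is false, and we prove a corrected rate directly.

## 1 Introduction

Reinforcement learning under partial observability can require exponentially many samples, so positive results need either structure or richer feedback. Guo et al. [1] combine the two. Their learner receives $k$ observations from each visited latent state, all but one after the episode. Their main result is that optimistic maximum likelihood estimation ($k$-OMLE) is then sample-efficient for *$k$-MO-revealing* POMDPs, and hence for *distinguishable* POMDPs, whose states merely have different emission distributions.

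The proof in [1] imports its difficult steps. The guarantee for $k$-OMLE comes from the theory of B-stable predictive state representations (PSRs) [2]. That theory represents each model by products of operators, proves these products stable, bounds operator errors by Hellinger distances, and finishes with a generalized $\ell_2$-eluder argument. The passage to distinguishable POMDPs uses a sample-optimal identity tester.

We replace this machinery by one observation. If a candidate model is revealing, its Bellman residuals can be written as bounded functions of observed data that have *mean zero from every latent state* of that model. A residual arising after one history can therefore be tested on data collected after any other history.

We obtain the following results. Theorem numbers in [1] refer to the July 2023 arXiv version.

- We prove the guarantees for $k$-OMLE [1, Theorems 5 and 6], with the same hypotheses and rates (Section 3).
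- We prove that distinguishable POMDPs are MO-revealing [1, Theorem 9], and remove a factor $\sqrt O$ from $k$ and from the resulting sample complexity (Section 4.2).
- We do **not** prove the printed rate for OST [1, Theorem 11], because no algorithm attains it. We give a counterexample, and prove the rate with $S^2A$ in place of $SA$ (Section 4.3).

The only outside results used are textbook inequalities.

### 1.1 Related Work

**Revealing POMDPs.** OMLE is due to Liu et al. [3]. The analysis of Chen, Bai and Mei [2] gives the rate used in [1], and we keep its plan of bounding squared errors by Hellinger distances. Zhong et al. [4] also analyze PSRs through operators. The functions $g_h$ in our proof are essentially the value functions of Cai, Yang and Wang [5], and are full-history versions of the value link functions of Uehara et al. [6]. The former use them with minimax estimation under linear structure, and the latter for finite-memory policies. Our contribution is to use their residuals to analyze OMLE directly. The likelihood bound [2, 3], maximum-volume bases [7] and the log-determinant potential [8] are standard, and we include their proofs.

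**Hindsight observability.** Lee et al. [9] study feedback that discloses the latent states, and the OST rate is deduced from their Theorem 4.2. Our counterexample contradicts that theorem as stated too. It is close to their own lower bound, but hides a sign for each pair of states rather than each state–observation pair. Zhang, Chen and Huang [10] obtain regret of order $\sqrt{S^2AOT}$ in that setting. Our corrected algorithm combines the clustering of [1] with UCRL2 confidence sets [11].

**Distribution testing.** Only the corrected OST bound needs a closeness test. The optimal rate is due to Chan et al. [12], and Canonne and Sun [13] give a simplified analysis of an optimal tester. Our version loses a logarithm. It combines the flattening idea of Diakonikolas and Kane [14] with the usual sample-split estimate of a squared distance.

## 2 Preliminaries

**Notations.** We write $C,c>0$ for absolute constants, and $\widetilde O$ hides logarithmic factors. The norm $\|L\|_{1\to1}$ is the largest $\ell_1$ norm of a column of $L$. The squared Hellinger distance
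$$D^2(p,q)=\sum(\sqrt p-\sqrt q)^2=2-2\sum\sqrt{pq}$$
does not increase under marginalization.

**POMDPs.** The state, action and observation sets $\mathcal S,\mathcal A,\mathcal O$ have finite sizes $S,A,O$. The horizon $H$, initial distribution $d_0$ and rewards $r_h:\mathcal O\to[0,1]$ are known. A model $\theta$ consists of transitions $\mathbb T_h(\cdot|s,a)$ and emissions $\mathbb O_h(\cdot|s)$. The true model is $\theta^*$.

**Multiple observations.** At step $h$, the state $s_h$ emits a *block* $x_h\in\mathcal O^k$ of $k$ independent observations. Its law is $M_h(\cdot|s_h)=\mathbb O_h(\cdot|s_h)^{\otimes k}$. Policies and rewards depend only on the first entry of each block. The learner sees the full blocks after the episode, which costs $kH$ samples.

Let $\tau_h=(x_1,a_1,\dots,x_h,a_h)$, and let $P^\pi_\theta$ be the law of $\tau_H$ under policy $\pi$ in model $\theta$. We write $\mathbb E^\pi$ for expectation in the true model.

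**Learning goal.** Let $V_\theta(\pi)$ be the mean of the total reward $R\in[0,H]$. Put $V=V_{\theta^*}$ and $V^*=\max_\pi V(\pi)$. A policy is $\varepsilon$-optimal if $V^*-V(\pi)\le\varepsilon$. We take $\alpha,\varepsilon,\delta\in(0,1]$ throughout.

## 3 $k$-MO-revealing POMDPs

### 3.1 Definition

**Definition 1** (MO-revealing POMDP [1]). A model is *$(\alpha,k)$-MO-revealing* if each matrix $M_h\in\mathbb R^{\mathcal O^k\times\mathcal S}$ has a left inverse $L_h$ with $\|L_h\|_{1\to1}\le1/\alpha$.

For a history $\tau_{h-1}$ reachable in the true model, the *belief* $b(\tau_{h-1})\in\mathbb R^{\mathcal S}$ is the true conditional law of $s_h$. It does not depend on the policy. We say that $\theta^*$ has *rank at most $d$* if, at each step, the beliefs span a space of dimension at most $d$.

This always holds with $d=S$. It also holds for the low-rank POMDPs of [1], where $\mathbb T_h(s'|s,a)=\mu_h(s')^\top\phi_h(s,a)$ with vectors in $\mathbb R^d$. Indeed, every belief at step $h+1$ is then a linear combination of the $d$ coordinates of $\mu_h$.

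### 3.2 Algorithm and Guarantee

**Algorithm: $k$-OMLE.** Let $\pi_{h,\exp}$ follow $\pi$ before step $h$, act uniformly at step $h$, and act arbitrarily afterwards. Given a class $\Theta$ and a parameter $\beta$, round $t=1,\dots,T$ has three steps.

1. Let $\Theta^t$ contain the models whose log-likelihood on all past episodes is within $\beta$ of the maximum over $\Theta$.
2. Choose $(\theta^t,\pi^t)$ to maximize $V_\theta(\pi)$ over $\theta\in\Theta^t$ and all $\pi$.
3. Play one episode with $\pi^t_{h,\exp}$ for each $h=0,\dots,H-1$.

The output is the uniform mixture of $\pi^1,\dots,\pi^T$, as in the result of [2] that [1] invokes. The text of [1] writes $\pi^T$ for the output. Remark B.2 shows that this cannot be read literally, and explains how to select a single good iterate.

**Theoretical guarantee.** Consider families of functions $U=(U^\pi(\tau_H))_{\pi,\tau_H}\ge0$ with two properties:

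- every $U^\pi$ has total mass at most $1+(TH)^{-2}$;
- for each $\theta\in\Theta$, some member $U$ satisfies $U^\pi\ge P_\theta^\pi$ for all $\pi$.

Let $\mathcal N_\Theta$ be the least size of such a family. It is at most the optimistic covering number of [1] at scale $1/(TH)$.

**Theorem 2** ($k$-OMLE for MO-revealing POMDPs). *Suppose that $\theta^*\in\Theta$ has rank at most $d$ and that every model in $\Theta$ is $(\alpha,k)$-MO-revealing. Let $\beta\ge2\log(\mathcal N_\Theta/\delta)+2$. With probability at least $1-\delta$,*
$$\frac1T\sum_{t=1}^T\big(V^*-V(\pi^t)\big)\le\frac{9H^2}{\alpha}\sqrt{\frac{dA\beta\log(1+dT)}{T}}.$$
*For the least such $\beta$, the output is therefore $\varepsilon$-optimal after $\widetilde O\big(\mathrm{poly}(H)\,kdA\log(\mathcal N_\Theta/\delta)/(\alpha^2\varepsilon^2)\big)$ samples. For the class of all tabular $(\alpha,k)$-MO-revealing POMDPs, this is*
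$$\widetilde O\big(\mathrm{poly}(H)\,kSA(S^2A+SO)/(\alpha^2\varepsilon^2)\big).$$

**Proof by testing Bellman residuals.** Applying $L_h$ to a candidate model's value function gives a bounded function of the observed block. The differences of these functions telescope to the error in the candidate's predicted value. Each difference has mean zero under the candidate, while its true mean is linear in the belief. High likelihood makes every such linear function small on past beliefs, and the usual potential argument for linear bandits finishes the proof (Appendix B).

## 4 Distinguishable POMDPs

### 4.1 Definition

**Definition 3** (Distinguishable POMDP [1]). A model is *$\alpha$-distinguishable* if $\|\mathbb O_h(\cdot|s)-\mathbb O_h(\cdot|s')\|_1\ge\alpha$ for all $h$ and all $s\ne s'$.

### 4.2 Relationship with $k$-MO-revealing POMDPs

**Theorem 4** (Logarithmically many observations suffice). *An $\alpha$-distinguishable POMDP is $(1/2,k)$-MO-revealing whenever $k\ge8\log(4S)/\alpha^2$. Consequently, $k$-OMLE learns an $\varepsilon$-optimal policy with probability at least $1-\delta$ from*
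$$\widetilde O\big(\mathrm{poly}(H)\,SA(S^2A+SO)/(\alpha^2\varepsilon^2)\big)$$
*samples.*

**Proof by decoding.** As in [1], we guess the state from its block and invert the resulting confusion matrix. The guess only has to choose among $S$ given distributions, so maximum likelihood can replace the identity tester (Appendix C.1). That tester is the reason [1] requires $k\ge C\sqrt O\log(SO)/\alpha^2$.

### 4.3 Sharper Algorithm: OST Revisited

Put $\kappa=\sqrt O/\alpha^2+O^{2/3}/\alpha^{4/3}$. Theorem 11 of [1] asserts that OST learns every $\alpha$-distinguishable POMDP from
$$\widetilde O\big(\mathrm{poly}(H)\,(SO+SA\kappa)/\varepsilon^2\big)\tag{1}$$
samples. The next result, proved in Appendix C.2, rules this out.

**Proposition 5** (A quadratic lower bound). *Let $m\ge2$ and $\varepsilon\le1/4000$. Consider $(2/3)$-distinguishable POMDPs with $H=5$, $A=2$, $S=2m^2$ and $O=2m+2$. Any learner using at most $cS^2/\varepsilon^2$ episodes fails, on one of them, to output an $\varepsilon$-optimal policy with probability at least $1/7$. This holds for every $k$, even if the latent states are disclosed after each episode.*

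On these instances, (1) is only $\widetilde O(S^{3/2}/\varepsilon^2)$. Omitted terms of the form $\mathrm{poly}(S)/\varepsilon$ cannot repair it, since $\varepsilon$ may be any inverse power of $S$. The same applies to [9, Theorem 4.2], after we add the step to the state and replace rewards by their conditional means.

**Algorithm description.** We use the following variant of OST. Let $\iota=\log(6HSAT/\delta)$.

After each episode, compare its step-$h$ block with the first block of each existing step-$h$ label, using the test of Lemma A.3. Assign the first matching label, or a new label if none matches. If $S$ labels already exist and none matches, assign any of them.

Treat the labels as states. Call each distribution $\mathbb O_h(\cdot|s)$ or $\mathbb T_h(\cdot|s,a)$ a *row*, counting the initial distribution as one transition row. Estimate each row empirically, using all $k$ observations per visit for emissions. A row used $n\ge1$ times has radius
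$$\min\Big\{2,\sqrt{\tfrac{2(O+\iota)}{kn}}\Big\}\ \text{ for emissions},\qquad \min\Big\{2,\sqrt{\tfrac{2(S+\iota)}{n}}\Big\}\ \text{ for transitions}.$$
An unused row has radius $2$ and an arbitrary estimate.

In episode $t$, maximize $V_\theta(\pi)$ over all policies and all models whose rows are within these $\ell_1$ radii of the estimates. Play the maximizing policy $\pi^t$. The output is again the uniform mixture.

**Theorem 6** (Corrected rate for state testing). *For an $\alpha$-distinguishable POMDP and $k=\lceil C\kappa\iota\log(2O)\rceil$, with probability at least $1-\delta$,*
$$\frac1T\sum_{t=1}^T\big(V^*-V(\pi^t)\big)\le CH^2\sqrt{\frac{\iota\,(SO/k+S^2A)}{T}}.$$
*Hence $\widetilde O\big(H^5(SO+S^2A\kappa)/\varepsilon^2\big)$ samples suffice for an $\varepsilon$-optimal policy.*

The proof is in Appendix C.3. This rate recovers (1) when $SA\kappa\le O$. Up to logarithms and powers of $H$, it is never worse than that of Theorem 4.

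## 5 Conclusion

Learning with multiple observations in hindsight can be analyzed through bounded Bellman residuals and maximum likelihood decoding. Explicit state testing gives a sharper rate, but a quadratic dependence on $S$ is unavoidable. We have not determined whether the factor $A\kappa$ multiplying $S^2$ in Theorem 6 is necessary.

## References

[1] J. Guo, M. Chen, H. Wang, C. Xiong, M. Wang, Y. Bai. Sample-efficient learning of POMDPs with multiple observations in hindsight. arXiv:2307.02884; ICLR 2024.

[2] F. Chen, Y. Bai, S. Mei. Partially observable RL with B-stability: Unified structural condition and sharp sample-efficient algorithms. arXiv:2209.14990.

[3] Q. Liu, A. Chung, C. Szepesvári, C. Jin. When is partially observable reinforcement learning not scary? COLT 2022.

[4] H. Zhong, W. Xiong, S. Zheng, L. Wang, Z. Wang, Z. Yang, T. Zhang. GEC: A unified framework for interactive decision making in MDP, POMDP, and beyond. arXiv:2211.01962.

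[5] Q. Cai, Z. Yang, Z. Wang. Reinforcement learning from partial observation: Linear function approximation with provable sample efficiency. arXiv:2204.09787.

[6] M. Uehara, A. Sekhari, J. D. Lee, N. Kallus, W. Sun. Provably efficient reinforcement learning in partially observable dynamical systems. arXiv:2206.12020.

[7] B. Awerbuch, R. Kleinberg. Online linear optimization and adaptive routing. JCSS, 2008.

[8] Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS 2011.

[9] J. N. Lee, A. Agarwal, C. Dann, T. Zhang. Learning in POMDPs is sample-efficient with hindsight observability. arXiv:2301.13857; ICML 2023.

[10] T. Zhang, Y. Chen, L. Huang. Provably efficient partially observable risk-sensitive reinforcement learning with hindsight observation. arXiv:2402.18149.

[11] T. Jaksch, R. Ortner, P. Auer. Near-optimal regret bounds for reinforcement learning. JMLR, 2010.

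[12] S.-O. Chan, I. Diakonikolas, G. Valiant, P. Valiant. Optimal algorithms for testing closeness of discrete distributions. arXiv:1308.3946.

[13] C. L. Canonne, Y. Sun. Optimal closeness testing of discrete distributions made (complex) simple. arXiv:2204.12640.

[14] I. Diakonikolas, D. M. Kane. A new approach for testing properties of discrete distributions. FOCS 2016.

## Appendix A. Technical Lemmas

**Lemma A.1** (Conditional means). *Let $p,q$ be laws of a pair $(\tau,y)$. Suppose that $G(y)$ has conditional second moment at most $K$, given any $\tau$, under both laws. Then*
$$\sum_\tau p(\tau)\big(\mathbb E_p[G|\tau]-\mathbb E_q[G|\tau]\big)^2\le8K\,D^2(p,q).$$

*Proof.* Let $\rho_\tau=\sum_y\sqrt{p(y|\tau)q(y|\tau)}\in[0,1]$. Factor the difference of the conditional laws as $(\sqrt p-\sqrt q)(\sqrt p+\sqrt q)$. By Cauchy–Schwarz, the squared difference of means is at most $(2-2\rho_\tau)\cdot4K$. Completing the square gives
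$$D^2(p,q)=\sum_\tau\Big(p(\tau)+q(\tau)-2\rho_\tau\sqrt{p(\tau)q(\tau)}\Big)\ge\sum_\tau p(\tau)(1-\rho_\tau^2)\ge\sum_\tau p(\tau)(1-\rho_\tau).\qquad\square$$

**Lemma A.2** (Likelihood). *In $k$-OMLE, let $P^j_\theta$ be the trajectory law in model $\theta$ under the policy of episode $j$. Let $\ell_n$ be the log-likelihood of the first $n$ episodes. If $\beta\ge2\log(\mathcal N_\Theta/\delta)+2$, then with probability at least $1-\delta$, for all $n\le TH$ and $\theta\in\Theta$,*
$$\sum_{j\le n}D^2(P^j_\theta,P^j_{\theta^*})\le\ell_n(\theta^*)-\ell_n(\theta)+\beta.$$

*Proof.* Fix $U$ in the cover. Write $U^j$ for its value at the policy of episode $j$, and $\tau^j$ for the observed trajectory. Put $c_j=\sum_\tau\sqrt{U^j(\tau)P^j_{\theta^*}(\tau)}$. Since $c_je^{1-c_j}\le1$, the process
$$Z_n=\prod_{j\le n}e^{1-c_j}\sqrt{U^j(\tau^j)/P^j_{\theta^*}(\tau^j)}$$
is a nonnegative supermartingale. By Ville's maximal inequality and a union bound, with probability at least $1-\delta$ we have $Z_n\le\mathcal N_\Theta/\delta$ for all $n$ and $U$.

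If $U$ dominates $\theta$, then $\sqrt{U^j}\le\sqrt{P^j_\theta}+\sqrt{U^j-P^j_\theta}$. Cauchy–Schwarz gives $c_j\le1-\frac12D^2(P^j_\theta,P^j_{\theta^*})+\frac1{TH}$. Therefore
$$2\log(\mathcal N_\Theta/\delta)\ge2\log Z_n\ge\sum_{j\le n}D^2(P^j_\theta,P^j_{\theta^*})-2+\ell_n(\theta)-\ell_n(\theta^*).\qquad\square$$

The last lemma is used only for Theorem 6.

**Lemma A.3** (Closeness testing). *Given $C\kappa\log(2O)\log(2/\eta)$ independent samples from each of two distributions $p,q$ on $\mathcal O$, a deterministic test distinguishes $p=q$ from $\|p-q\|_1\ge\alpha$ with error probability at most $\eta$.*

*Proof.* Put $L=8\log(10O)$, $m=\lceil100L\kappa\rceil$ and $\lambda=1/O+L/m$. Form independent empirical distributions $\hat p_i,\hat q_i$, for $i=0,1,2$, from $m$ samples each. Define the weights $w=\lambda+2(\hat p_0+\hat q_0)$.

The inequality $w(o)<p(o)+q(o)$ requires $m(p(o)+q(o))>L$. In that case Chernoff's bound gives it probability at most $e^{-L/8}=1/(10O)$. So $w\ge p+q$ with probability at least $0.9$. Condition on such a $w$.

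The vectors $X_i=(\hat p_i-\hat q_i)/\sqrt w$, for $i=1,2$, are independent. They have mean $\mu=(p-q)/\sqrt w$ and covariance $\Gamma\preceq\frac1m\operatorname{diag}((p+q)/w)$. Thus $\Gamma\preceq I/m$ and $\operatorname{tr}\Gamma\le2/(m\lambda)$. The statistic $Z=\langle X_1,X_2\rangle$ satisfies
$$\mathbb EZ=\|\mu\|_2^2,\qquad\operatorname{Var}Z=2\mu^\top\Gamma\mu+\operatorname{tr}\Gamma^2\le\frac{2\|\mu\|_2^2}m+\frac2{m^2\lambda}.$$

If $p=q$, then $\mu=0$. If $\|p-q\|_1\ge\alpha$, then Cauchy–Schwarz and $\sum_ow(o)\le5O\lambda$ give $\|\mu\|_2^2\ge\Delta:=\alpha^2/(5O\lambda)$. By Chebyshev's inequality, thresholding $Z$ at $\Delta/2$ errs with probability at most
$$\frac8{m\Delta}+\frac8{m^2\lambda\Delta^2}=\frac{40}{m\alpha^2}+\frac{40OL}{m^2\alpha^2}+\frac{200O}{m^2\alpha^4}+\frac{200O^2L}{m^3\alpha^4}<0.1.$$
The total error is at most $0.2$. A majority vote over $C\log(2/\eta)$ repetitions reduces it to $\eta$. $\square$

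## Appendix B. Proofs for Section 3

Add a dummy step $0$ with one state, one observation, no reward and an empty preceding history $\tau_{-1}$. Its action is uniform and ignored, and it leads to $d_0$. This changes no value or Hellinger distance. Put $B=2H/\alpha$.

### B.1 Bellman residuals

**Lemma B.1.** *Let $\theta$ be $(\alpha,k)$-MO-revealing and let $\pi$ be a policy. To each history $\sigma$ preceding a step $h\in\{0,\dots,H-1\}$, one can assign a vector $w_\sigma$ with $\|w_\sigma\|_\infty\le B$ so that*
$$V_\theta(\pi)-V(\pi)=\sum_{h=0}^{H-1}\mathbb E^\pi\big\langle w_{\tau_{h-1}},b(\tau_{h-1})\big\rangle.\tag{2}$$
*Moreover, for every fixed such $\sigma$ and every policy $\nu$,*
$$\mathbb E^{\nu}\big[\langle w_\sigma,b(\tau_{h-1})\rangle^2\big]\le8AB^2\,D^2\big(P_\theta^{\nu_{h,\exp}},P_{\theta^*}^{\nu_{h,\exp}}\big).\tag{3}$$

*Proof.* **Step 1: observable values.** Let $v_h(\sigma,s)\in[0,H]$ be the mean of $R$ when we set the past to $\sigma$ and the state to $s_h=s$, and then run $\pi$ in model $\theta$. Using the left inverses of $\theta$, define
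$$g_h(\sigma,x)=\sum_sv_h(\sigma,s)L_h(s,x)\quad(h<H),\qquad g_H=R.$$
Then $|g_h|\le H/\alpha$ and $g_0=V_\theta(\pi)$. When $x$ is emitted from $s$ in model $\theta$, the mean of $g_h(\sigma,x)$ is $v_h(\sigma,s)$. This follows from $L_hM_h=I$ for $h<H$, and from the definition for $h=H$.

**Step 2: residuals.** Define
$$G_\sigma(x,a,x')=A\,\pi_h(a|\sigma,x)\,\big[g_h(\sigma,x)-g_{h+1}((\sigma,x,a),x')\big].$$
Start at any state $s_h=s$ and generate $y=(x_h,a_h,x_{h+1})$ with $a_h$ uniform. The factor $A\pi_h$ reweights this action to that of $\pi$. In model $\theta$, Step 1 and the Bellman equation for $v_h$ therefore give
$$\mathbb E_\theta[G_\sigma(y)\mid s_h=s]=0\qquad\text{for every }s.\tag{4}$$
Let $w_\sigma(s)$ be the same expectation in the true model. Then $|w_\sigma(s)|\le B$. In either model, the second moment of $G_\sigma(y)$ is at most $AB^2$, because $\sum_a\pi_h(a|\sigma,x)^2\le1$.

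**Step 3: the two claims.** The $h$-th term of (2) equals $\mathbb E^\pi[g_h(\tau_{h-1},x_h)-g_{h+1}(\tau_h,x_{h+1})]$. These terms telescope to $g_0-\mathbb E^\pi R$, which proves (2).

For (3), keep $\sigma$ fixed, run $\nu_{h,\exp}$, and condition on the actual history $\tau_{h-1}=\tau$. In either model, the law of $y$ is a mixture over $s_h$ of the laws in Step 2. If $\tau$ is impossible in a model, choose that mixture arbitrarily. The true conditional mean of $G_\sigma(y)$ is $\langle w_\sigma,b(\tau)\rangle$. Its conditional mean under $\theta$ is zero by (4), *whether or not $\tau=\sigma$*. Apply Lemma A.1 with $K=AB^2$. $\square$

### B.2 Proof of Theorem 2

**Step 1: optimism.** Work on the event of Lemma A.2. The left side of that lemma is nonnegative, so $\theta^*\in\Theta^t$ and $V^*\le V_{\theta^t}(\pi^t)$. Since $\theta^t\in\Theta^t$, the lemma also gives, for each $h$,
$$\sum_{i<t}D^2\big(P_{\theta^t}^{\pi^i_{h,\exp}},P_{\theta^*}^{\pi^i_{h,\exp}}\big)\le2\beta.\tag{5}$$

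**Step 2: the potential.** Fix $h$. Among the beliefs at step $h$, choose a basis $b_1,\dots,b_r$ of their span with maximal volume, where $r\le d$. By Cramer's rule, every belief has the form $b(\tau)=\sum_jz_j(\tau)b_j$ with $|z_j(\tau)|\le1$. Set
$$\Sigma_t=\mathbb E^{\pi^t}\big[z(\tau_{h-1})z(\tau_{h-1})^\top\big],\qquad\Lambda_t=I/d+\sum_{i\le t}\Sigma_i.$$
Let $w^t_\sigma$ be the vectors of Lemma B.1 for $(\theta^t,\pi^t)$, and put $u_\sigma=(\langle w^t_\sigma,b_j\rangle)_{j\le r}$. For every $\sigma$,
$$u_\sigma^\top\Lambda_tu_\sigma=\frac{\|u_\sigma\|_2^2}{d}+\sum_{i\le t}\mathbb E^{\pi^i}\big[\langle w^t_\sigma,b(\tau_{h-1})\rangle^2\big]\le B^2+16AB^2\beta+B^2\le18AB^2\beta.$$
Here the terms $i<t$ are bounded by (3) and (5), and the other two by $\|w^t_\sigma\|_\infty\le B$. This bound is uniform in $\sigma$, so the Cauchy–Schwarz and Jensen inequalities give
$$\mathbb E^{\pi^t}\big\langle w^t_{\tau_{h-1}},b(\tau_{h-1})\big\rangle=\mathbb E^{\pi^t}\big\langle u_{\tau_{h-1}},z(\tau_{h-1})\big\rangle\le\sqrt{18AB^2\beta\,\operatorname{tr}(\Lambda_t^{-1}\Sigma_t)}.\tag{6}$$
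Applying $1-\lambda\le-\log\lambda$ to the eigenvalues of $\Lambda_t^{-1}\Lambda_{t-1}$ gives
$$\sum_{t\le T}\operatorname{tr}(\Lambda_t^{-1}\Sigma_t)\le\log\det(d\Lambda_T)\le d\log(1+dT).$$
The last step holds because the diagonal entries of $d\Lambda_T$ are at most $1+dT$.

Now sum (6) over $t$ and $h$. By Step 1, (2) and Cauchy–Schwarz,
$$\sum_{t\le T}\big(V^*-V(\pi^t)\big)\le H\sqrt{18AB^2\beta\,Td\log(1+dT)}.$$
This is the claimed bound, since $B=2H/\alpha$ and $\sqrt{72}<9$. The algorithm uses $TH^2k$ samples.

**Step 3: the tabular cover.** Let $J=2H(S+kO)(TH)^2$. Round every transition and emission probability up to a multiple of $1/J$. Define $U^\pi$ by the formula for $P_\theta^\pi$ with these rounded entries. It dominates $P_\theta^\pi$ and has mass at most
$$(1+S/J)^H(1+O/J)^{kH}\le1+(TH)^{-2}.$$
Hence $\log\mathcal N_\Theta\le H(S^2A+SO)\log(J+1)$. Taking $d=S$ gives the tabular rate. $\square$

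**Remark B.2** (The output policy). If the mixture is $\varepsilon$-optimal, at least half of the iterates are $2\varepsilon$-optimal. Draw $C\log(2/\delta)$ iterates and evaluate each on $\widetilde O(H^2/\varepsilon^2)$ episodes. With probability at least $1-\delta$, the empirically best one is $3\varepsilon$-optimal.

The last iterate itself can be bad. Fix $\beta>0$ and $T\ge2$, and let exploration continue with uniform actions. Take $k=1$, observed states, actions $\{0,1\}$ and three models.

- The model $\theta^*$ is deterministic. It pays $1/2$ if $a_1=0$, and nothing otherwise.
- The model $\theta'$ differs only in that $a_{1:H-1}=(1,\dots,1)$ pays $1$ with probability $1/2+\gamma/4$.
- The model $\theta''$ differs from $\theta^*$ only in that, with probability $\gamma$, its first transition enters a new state with total payoff $1$.

The model $\theta''$ has the largest optimal value, $1/2+\gamma/2$, attained by $a_1=0$. It loses exactly $-\log(1-\gamma)$ in log-likelihood per episode. Choose $\gamma$ so that it first leaves the confidence set in round $T$. With probability at least $1-TH2^{1-H}$, the all-ones sequence has not been tried by then. In that case $\pi^T$ plays it and loses $1/2$.

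## Appendix C. Proofs for Section 4

### C.1 Proof of Theorem 4

Fix $h$ and write $M=M_h$. Cauchy–Schwarz gives $\|p-q\|_1^2\le4D^2(p,q)$. So the emission distributions $p,q$ of two distinct states satisfy $\sum\sqrt{pq}\le1-\alpha^2/8$.

Let $\hat s(x)$ maximize $M(x|s)$ over $s$, and put $Y(s,x)=\mathbf 1\{\hat s(x)=s\}$. Then $\|Y\|_{1\to1}=1$. For $s'\ne s$,
$$(YM)(s',s)=\sum_{x:\hat s(x)=s'}M(x|s)\le\sum_x\sqrt{M(x|s)M(x|s')}\le(1-\alpha^2/8)^k\le\frac1{4S}.$$
The columns of $YM$ sum to one, so $\|I-YM\|_{1\to1}\le1/2$. By the Neumann series, $YM$ is invertible and $(YM)^{-1}Y$ is a left inverse of $M$ with norm at most $2$.

The sample bound follows from Theorem 2 with revealing constant $1/2$ and $k=\lceil8\log(4S)/\alpha^2\rceil$. $\square$

### C.2 Proof of Proposition 5

**Step 1: the instances.** The states are triples $z\in\{1,\dots,m\}^2\times\{\pm1\}$, and the actions are $\pm1$. At every step, state $z$ emits $(j,z_j)$ for a uniform $j\in\{1,2,3\}$. Distinct states thus have emissions at $\ell_1$ distance at least $2/3$.

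Let $\gamma=2000\varepsilon\le1/2$. An instance is a table of signs $f(u,v)$, indexed by $u,v\in\{1,\dots,m\}^2$. Its states evolve as
$$s_1=s_2=(u,1),\qquad s_3=s_4=(v,\xi),\qquad s_5=(v,a_4\xi).$$
Here $u,v$ are independent and uniform, and $\xi$ is a sign with conditional mean $\gamma f(u,v)$. The only reward is $1$ for observing $(3,1)$ at step $5$. Hence $V(\pi)=\frac13\Pr(a_4=\xi)$.

**Step 2: a good policy knows most signs.** With probability $1/81$, the first four observations display coordinates $1,2,1,2$. They then reveal exactly $(u,v)$. Let $e_{uv}$ be the probability that $\pi$ plays $a_4=-f(u,v)$ after these observations, and let $F=m^{-4}\sum_{u,v}e_{uv}$. Playing $f(u,v)$ on these histories instead raises the value by $\gamma F/243$. So $F>1/8$ implies $V^*-V(\pi)>\varepsilon$.

**Step 3: the signs are hard to learn.** The triples $(u,v,\xi)$ of the $T$ episodes are i.i.d., whatever the learner does. All feedback, including the latent states, can be simulated from them without knowing $f$.

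Suppose $T\le m^4/(8\gamma^2)$. For two tables differing only at $(u,v)$, the laws of the triples have Kullback–Leibler divergence
$$\frac T{m^4}\,\gamma\log\frac{1+\gamma}{1-\gamma}\le\frac{4T\gamma^2}{m^4}\le\frac12.$$
By Pinsker's inequality, their total variation distance is at most $1/2$. The expectations of $e_{uv}$ for the output policy under the two tables therefore sum to at least $1/2$.

Averaging over tables and pairs, some table has $\mathbb EF\ge1/4$. Since $F\le1$, that table has $\Pr(F>1/8)\ge1/7$. $\square$

### C.3 Proof of Theorem 6

**Step 1: a good event.** Draw in advance $T$ independent outcomes for each true row: blocks for emission rows, and next states for transition rows. Let each use of a row consume its next outcome. This reproduces the law of the interaction.

Apply Lemma A.3 with $\eta=\delta/(3HS^2T^2)$. With probability at least $1-\delta/3$, the test is correct on every ordered pair of these blocks belonging to the same step. By induction on the episodes, the labels then agree with the true states up to a permutation at each step.

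An empirical distribution of $N$ samples on $Q$ symbols has $\ell_1$ error above $e$ with probability at most $2^Q\exp(-Ne^2/2)$. This follows from Hoeffding's inequality and a union bound over subsets. There are at most $2HSA$ rows. So with probability at least $1-\delta/3$, for every row and every $n\le T$, the estimate from the first $n$ outcomes is within its radius.

On these two events, a relabelled copy of $\theta^*$ is always feasible. Relabelling preserves values, so the optimistic model $\theta^t$ satisfies $V_{\theta^t}(\pi^t)\ge V^*$.

**Step 2: coupling.** Let $W_t\in[0,4H]$ be the sum of the radii of the $2H$ true rows used in episode $t$, computed from their true counts before that episode. Let $\mathcal F_{t-1}$ record all earlier episodes, including their latent states.

On the good event, identify labels with states. Run $\pi^t$ in $\theta^t$ and in $\theta^*$, coupling each draw maximally. Corresponding rows are within twice their radius in $\ell_1$, so each draw separates the runs with probability at most that radius. Consequently,
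$$V^*-V(\pi^t)\le V_{\theta^t}(\pi^t)-V(\pi^t)\le H\,\mathbb E[W_t\mid\mathcal F_{t-1}].$$

**Step 3: counting.** Each step has $S$ emission rows and at most $SA$ transition rows, and the counts in each group sum to $T$. Using $\sum_{j\le n}j^{-1/2}\le2\sqrt n$ and Cauchy–Schwarz,
$$\sum_{t\le T}W_t\le H\Big(4SA+2\sqrt{2(O+\iota)ST/k}+2\sqrt{2(S+\iota)SAT}\Big).$$
By the Azuma–Hoeffding inequality, with probability at least $1-\delta/3$,
$$\sum_{t\le T}\mathbb E[W_t\mid\mathcal F_{t-1}]\le\sum_{t\le T}W_t+4H\sqrt{T\iota}.$$
If $T\ge SA$, then $SA\le\sqrt{SAT}$, and the last three displays give the claimed bound. If $T<SA$, the bound is trivial, because each suboptimality is at most $H$. The algorithm uses $THk$ samples, which gives the stated sample complexity. $\square$
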